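# Exact Median-Unbiasedness and Linear Adjustment in Randomized Controlled Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

In a completely randomized trial with equal arms, the difference in means is unbiased for the average treatment effect in both mean and median. Regression adjustment loses both properties. Chang, Middleton and Aronow [CMA24] restored mean-unbiasedness exactly without changing the limiting distribution. We determine when the same can be done for the median. For outcomes ranging over an interval and a fixed allocation ratio, an exact correction exists if and only if the arms are equal, the interval is bounded, and the analyst may use auxiliary randomization. In that case we give a closed-form estimator whose error is exactly symmetric. With unequal arms, every estimator with the regression limit has worst-case median bias of order at least $n^{-1/2}$, and this rate is attained. For arbitrary designs, we also characterize the nonrandomized median-unbiased estimators that report only values compatible with the data. They are monotone functions of the unadjusted difference in totals.

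## 1 Introduction

Covariate adjustment in Randomized Controlled Trials (RCTs) is usually judged against the difference in means, whose properties follow from randomization alone. Under complete randomization, two of these properties hold exactly, whatever the potential outcomes:

1. the estimator is mean-unbiased for the average treatment effect (ATE);
2. if the arms are equal, it is median-unbiased, because exchanging the arms reverses the sign of its error.

Freedman [Fre08] showed that ordinary least squares (OLS) adjustment loses the first property. Lin [Lin13] established the asymptotic advantages of the interacted regression, and [CMA24] removed its bias exactly while keeping its limiting distribution. Mean-unbiased adjustment is also possible with hold-out samples [AM13] and leave-one-out fits [WG18, AGJJ25], and Spiess [Spi25] characterizes the mean-unbiased estimators. Kelley and Wager [KW26] study the higher-order bias and mean squared error of OLS.

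The second property has received less attention. It matters for the aggregation of trials, which [CMA24] give as a reason to care about bias. Suppose $k$ independent trials share an ATE and each reports a median-unbiased estimate. The range of the estimates then covers the ATE with probability at least $1-2^{1-k}$, however small the trials [Har69, KBW24]. Correcting the mean does not give this guarantee. In Section 5, the debiased interacted estimator of [CMA24] exceeds the ATE with probability tending to $0.68$.

Existing constructions of median-unbiased estimators rely on a model. They are classical for constant effects [HL63], where covariance adjustment is also available [Ros02], and for exponential families, where randomization may be needed [Pfa79]. In regular parametric models the median bias can be reduced to $O(n^{-3/2})$ [KSS17]. The closest negative results concern unrestricted tails [BS56], nondifferentiable estimands [HP12] and similar tests in the Behrens–Fisher problem [Lnk68]. We know of no earlier characterization, lower bound or efficient construction for median-unbiased estimation under the randomization model with heterogeneous effects.

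This paper supplies all three. Together they show exactly when the second property can be combined with the limiting distribution of OLS (Corollary 4.1). The negative results apply to all measurable estimators, with no linearity or smoothness condition.

Two qualifications are in order. Our correction adds noise, which is negligible asymptotically but may be substantial in a small trial. Our negative results let outcomes vary over an interval, and they do not cover outcomes known to be discrete.

Section 2 gives the setting. Section 3 characterizes median-unbiased estimators and proves the lower bound. Section 4 constructs the corrections, and Section 5 works through an example. The proofs are in the appendix.

## 2 Setting, Assumptions and Notations

There are $n$ subjects. Subject $i$ has covariates $z_i\in\mathbb R^K$ and potential outcomes $a_i,b_i$ in a known open interval $I$, which may be unbounded. We call $\theta=(a,b)\in I^{2n}$ a *table*. Its ATE is $\tau=\bar a-\bar b$.

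The assignment $T\in\{0,1\}^n$ has a known law $\pi$, under which arm $A=\{i:T_i=1\}$ and arm $B=\{i:T_i=0\}$ are nonempty. We observe $Y_i=T_ia_i+(1-T_i)b_i$. Subscripts $A$ and $B$ denote arm sizes and arm averages. The *mirror* of an assignment $t$ is $\bar t=\mathbf 1-t$.

An *estimator* $\hat\tau$ is a real Borel function of $(T,Y)$ and an independent auxiliary random variable. It may depend on the covariates in any way. It is *nonrandomized* if it does not use the auxiliary variable. Its median bias is

$$
\operatorname{MB}(\theta)=\Big(\tfrac12-\min\{P_\theta(\hat\tau\le\tau),\,P_\theta(\hat\tau\ge\tau)\}\Big)_+ .
$$

It is *median-unbiased* if $\operatorname{MB}(\theta)=0$ for every table.

Let $S=\sum_{i\in A}Y_i-\sum_{i\in B}Y_i$, and let $S'$ be the value that $S$ would have taken under the mirror assignment. Then

$$
n\tau=S+S'. \tag{1}
$$

A number is *feasible* if it is the ATE of some table consistent with the observed data. The feasible values form an open interval that depends only on $(T,S)$. If $I$ is unbounded, every real number is feasible.

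The asymptotic statements use two assumptions.

**Assumption 1 (Covariates).** $K\ge1$ is fixed and $\bar z=0$. The averages $n^{-1}\sum_i|z_i|^4$ are bounded, and $D=n^{-1}\sum_i z_iz_i^\top$ converges to an invertible matrix.

**Assumption 2 (Group Sizes).** The experiment is completely randomized with $n_A=pn$ and $n_B=qn$. Here $p=1-q\in(0,1)$ is a fixed rational number, and $n$ runs through the integers for which $pn$ is an integer.

Let $Q$ and $e_i$ be the slope and residuals from the population regression of $qa_i+pb_i$ on a constant and $z_i$. Put

$$
\sigma_n^2=\frac1{pq}\cdot\frac1n\sum_{i=1}^n e_i^2 .
$$

A sequence of estimators *has the OLS limit* if

$$
\sqrt n(\hat\tau-\tau)/\sigma_n\Rightarrow N(0,1)
$$

along every sequence of tables with entries in a fixed compact subset of $I$ and $\liminf\sigma_n>0$. This is the limiting distribution of the interacted OLS estimator [Lin13] and of its debiased version [CMA24].

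Finally, for a compact interval $C\subset I$ of length $|C|>0$, let $\mathcal T_n(C)$ be the set of tables with entries in $C$ and $\sigma_n\ge|C|/3$.

## 3 Median Bias Characterization

We start with nonrandomized estimators. The first two theorems hold for every design and every sample size.

**Theorem 3.1.** *Let $\hat\tau$ be nonrandomized and median-unbiased, and let $\pi(t)>0$.*

1. *Outside a Lebesgue null set of $Y$, the statistic $S$ determines whether $\hat\tau(t,Y)$ is feasible, and determines its value when it is.*
2. *If $\pi(t)>\pi(\bar t)$, then $\hat\tau(t,Y)$ is infeasible for almost every $Y$.*
3. *If $\hat\tau$ is always feasible, then $\pi(t)=\pi(\bar t)$ and, almost everywhere,*
$$
\hat\tau(t,Y)=\frac{S+\alpha_t(S)}n . \tag{2}
$$
*The functions $\alpha_t$ and $\alpha_{\bar t}$ are nondecreasing. They are generalized inverses of each other, in the sense that for almost every $(S,S')$,*
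$$
\big(\alpha_t(S)-S'\big)\big(\alpha_{\bar t}(S')-S\big)\le0 . \tag{3}
$$

*Conversely, if $\pi(t)=\pi(\bar t)$ for all $t$ and (3) holds everywhere, then (2) is median-unbiased.*

Part 2 applies to every assignment of a completely randomized trial with unequal arms. In such a trial, a nonrandomized median-unbiased estimator almost never reports a value that the ATE could have.

**Remark 1.** With equal arms, $\alpha_t(S)=S$ gives the difference in means. The choice $\alpha_t(S)=S-n(\bar z_A-\bar z_B)^\top Q_0$ gives adjustment with a slope $Q_0$ fixed in advance. What Theorem 3.1 excludes is fitting the slope to the individual outcomes.

When outcomes are unbounded, auxiliary randomization does not remove this restriction.

**Theorem 3.2.** *Let $I$ be unbounded and let $\hat\tau$ be median-unbiased. Then $\pi(t)=\pi(\bar t)$ for all $t$. If $\pi(t)>0$, then outside a null set of $Y$ the conditional law of $\hat\tau$ given $T=t$ and $Y$ depends on $Y$ only through $S$.*

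**Corollary 3.1.** *Under complete randomization with $I=\mathbb R$, a median-unbiased estimator exists if and only if $n_A=n_B$. Suppose such an estimator is nonrandomized, is scale equivariant, and increases by $c$ whenever $c$ is added to all treated outcomes. Then it equals the difference in means almost everywhere.*

With unequal arms the obstruction is also quantitative. The next bound holds even for randomized estimators and bounded outcomes.

**Theorem 3.3.** *Under Assumptions 1 and 2, every sequence of estimators with the OLS limit satisfies*

$$
\liminf_{n\to\infty}\ \sqrt n\sup_{\theta\in\mathcal T_n(C)}\operatorname{MB}(\theta)\ \ge\ \frac{|p-q|\sqrt{pq}}9
$$

*for every compact interval $C\subset I$ of positive length.*

**Remark 2.** Shifting a normal error with standard deviation of order $n^{-1/2}$ by an amount of order $n^{-1}$ produces median bias of order $n^{-1/2}$. Theorem 3.3 therefore concerns a distortion of the same size as Freedman's bias.

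The bias of OLS can be corrected because it is a sum of a function of $a$ and a function of $b$. With unequal arms, the median also depends on how the $a_i$ are paired with the $b_i$. The proof moves between two tables whose pairs $(a_i,b_i)$ are spread evenly over

$$
\{(2,1),(1,2),(0,0)\}\qquad\text{and}\qquad\{(1,0),(0,1),(2,2)\}.
$$

These tables have the same marginals and the same variance of $qa+pb$, but opposite skewness.

## 4 Median Bias Corrections

The remaining case has equal arms, bounded outcomes and auxiliary randomization. Let $n=2N$, let $I$ have finite length $L$, and fix $\rho\in(0,1]$. The following steps are carried out after a completely randomized experiment.

1. Match the treated subjects to the controls uniformly at random. In pair $j$, let $x_j$ and $d_j$ be the treated-minus-control differences in outcomes and covariates.
2. Put each pair in a set $\mathcal F$ independently with probability $\rho$.
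3. For each $j\in\mathcal F$, draw an independent $U_j$ uniformly from $[-L,L]$ and set $Z_j=x_j+U_j$. If $Z_j$ lies strictly between $0$ and $x_j$, let $W_j=\operatorname{sign}(x_j)$. Otherwise let $W_j$ be an independent fair sign.
4. With $^+$ denoting the Moore–Penrose inverse, compute

$$
\widetilde Q=\Big(\sum_{j=1}^N d_jd_j^\top\Big)^{+}\frac{2L}{\rho}\sum_{j\in\mathcal F}d_jW_j,
\qquad
\hat\tau_{Sym}=\frac1N\Big\{\sum_{j\in\mathcal F}Z_j+\sum_{j\notin\mathcal F}\big(x_j-d_j^\top\widetilde Q\big)\Big\}.
$$

**Theorem 4.1.** *For every table and arbitrary covariates, $\hat\tau_{Sym}-\tau$ is symmetrically distributed about zero. In particular, $\hat\tau_{Sym}$ is exactly mean-unbiased and exactly median-unbiased. If $n\ge6K$ and $\rho=\sqrt{6K/n}$, then*

$$
n\operatorname{Var}(\hat\tau_{Sym})\le\frac n{n-1}\,\sigma_n^2+14L^2\sqrt{K/n}.
$$

*With this choice of $\rho$ and under Assumption 1, $\hat\tau_{Sym}$ has the OLS limit.*

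**Remark 3.** The construction combines a hold-out sample, as in [AM13], with a signal in the style of randomized response [War65]. A hold-out sample alone does not give symmetry. The held-out subjects count toward the ATE, and their error need not be symmetric given a slope fitted to them. Step 3 is the new ingredient. It extracts an unbiased signal about the slope while leaving the pair's error symmetric given that signal. We do not claim that the term $\sqrt{K/n}$ is optimal.

**Corollary 4.1.** *Under Assumptions 1 and 2, a sequence of median-unbiased estimators with the OLS limit exists if and only if $p=1/2$ and $I$ is bounded. Every such sequence uses auxiliary randomization for all large $n$.*

The last two results describe what is possible when exactness is relaxed. With equal arms, giving up auxiliary randomization costs only an exponentially small amount.

**Theorem 4.2.** *Under Assumptions 1 and 2, with $p=1/2$ and $I$ bounded, there are nonrandomized estimators with the OLS limit and*

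$$
\sup_{\theta\in I^{2n}}\operatorname{MB}(\theta)=O\big(n^{5/4}2^{-n/2}\big).
$$

With unequal arms, the rate in Theorem 3.3 is exact.

**Theorem 4.3.** *Under Assumptions 1 and 2, there is a sequence of estimators with the OLS limit such that, for every compact interval $C\subset I$ of positive length,*

$$
\sup_{\theta\in\mathcal T_n(C)}\operatorname{MB}(\theta)=O(n^{-1/2}).
$$

## 5 An Illustration

The simulations in [CMA24] build potential outcomes from leverages. One example of that kind can be solved analytically.

Take equal arms and one covariate. Let $z_i=0$ for half of the subjects, and let $z_i=\sqrt2$ and $z_i=-\sqrt2$ for a quarter each. The rescaled leverage is $h_i=z_i^2$. Set $a_i=h_i-1$ and $b_i=1-h_i$. Then $\tau=0$, and the difference in means is identically zero.

Let $\widehat D_A$ and $\widehat D_B$ be the within-arm variances of $z$. Since $a_iz_i=z_i$, the interacted OLS estimator is

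$$
\widehat{ATE}_I=-\bar z_A^{\,2}\left(\frac{1-\bar a_A}{\widehat D_A}+\frac{1-\bar a_B}{\widehat D_B}\right)
$$

whenever it is defined. Hence $n\,\widehat{ATE}_I\Rightarrow-2\chi_1^2$.

In the correction of [CMA24, Theorem 4.2], the two leverage covariance terms sum to $-2/n+o_p(1/n)$, and the other terms are $o_p(1/n)$. Therefore

$$
n\,\widehat{ATE}_{I,Debias}\Rightarrow2(1-\chi_1^2).
$$

The table gives limiting values. Its last column is the probability that the range of six independent estimates covers $\tau$.

| Estimator | Median bias | Coverage |
|---|---|---|
| Interacted OLS | 0.500 | 0 |
| Debiased interacted OLS | 0.183 | 0.898 |
| $\hat\tau_{Sym}$ | 0 | at least $31/32$ |

The last row holds for every $n$ and every table in $I^{2n}$. In this example $\sigma_n=0$, so both OLS errors are only of order $n^{-1}$. The comparison concerns the direction of the errors and says nothing in favor of $\hat\tau_{Sym}$ about their size.

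## A Proofs

### A.1 Auxiliary Lemmas

We use the following Berry–Esseen bound [Hög78]. Let $y_1,\dots,y_n$ have mean zero and not all vanish. Under complete randomization with treated fraction $p$, the standardized $\bar y_A-\bar y_B$ has Kolmogorov distance at most

$$
c_p\sum_i|y_i|^3\Big/\Big(\sum_iy_i^2\Big)^{3/2} \tag{4}
$$

from $N(0,1)$, where $c_p$ depends only on $p$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

**Lemma A.1.** *Every estimator satisfies $P_\theta(\hat\tau=\tau)=0$ for almost every table. Hence a median-unbiased estimator satisfies $P_\theta(\hat\tau\le\tau)=1/2$ for almost every table.*

*Proof.* Fix the assignment and the observed outcomes. The law of $\hat\tau$ has countably many atoms, while $\tau$ is a nonconstant affine function of the unobserved outcomes. Apply Fubini's theorem. ∎

For the next lemma, fix $t$ with $\pi(t)>0$. Put $(x_i,x_i')=(a_i,-b_i)$ if $t_i=1$, and $(x_i,x_i')=(-b_i,a_i)$ otherwise. The vectors $x$ and $x'$ range over open boxes $X$ and $X'$, and

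$$
S=S(x)=\sum_ix_i,\qquad S'=\sum_ix_i'.
$$

An assignment $r$ reveals $(x_{O^c},x'_O)$, where $O=\{i:r_i\ne t_i\}$. Let $F_r(x_{O^c},x'_O;u)$ be the conditional probability that $n\hat\tau\le u$ given these data. Terms with $\pi(r)=0$ are omitted throughout.

A *slice family* consists of three objects:

- a compact interval $J$;
- an affine map $c:J\to\mathbb R^n$ with $\sum_ic_i(s)=s$;
- a random vector $V$ with a smooth, compactly supported density on the hyperplane $\sum_iv_i=0$, such that $c(s)+V\in X'$ for all $s\in J$.

Every compact subinterval $J$ of the range of $S'$ admits one: interpolate between two points of $X'$ and take $V$ small.

If $O$ is nonempty and proper, then $V_O$ has a smooth, compactly supported density on $\mathbb R^O$. So there is $\kappa<\infty$ such that, for all such $O$, the density of $c_O(s)+V_O$ is $\kappa$-Lipschitz in $s$ in the $L^1$ norm. For $r\ne t,\bar t$, define

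$$
H_r(x;u,s)=E\,F_r\big(x_{O^c},c_O(s)+V_O;u\big),\qquad G_r(x,s)=H_r(x;S(x)+s,s).
$$

The function $H_r$ does not depend on $x_O$. It is nondecreasing and right-continuous in $u$, and $\kappa$-Lipschitz in $s$. Consequently,

$$
M_x(s)=\pi(t)F_t(x;S(x)+s)+\sum_{r\ne t,\bar t}\pi(r)G_r(x,s)+\kappa s
$$

is nondecreasing and right-continuous in $s$, and $0\le M_x(s)-\kappa s\le1$.

**Lemma A.2.** *Let $\hat\tau$ be median-unbiased. There is a set $X_0\subset X$ of full measure such that the following hold for $x,\tilde x\in X_0$, $\ell>0$, and $s,s+\ell$ in the interior of $J$.*

*(a) If $S(x)\le S(\tilde x)$, then $M_x(s)\ge M_{\tilde x}(s)$. In particular, $M_x(s)$ depends on $x\in X_0$ only through $S(x)$.*

*(b) $M_x(s+\ell)-M_x(s)\le\pi(\bar t)+\kappa\ell$.*

*(c) Let $k\ge1$ be an integer such that $[s-3k\ell,s+3k\ell]$ lies in the interior of $J$. Suppose each coordinate of $x$ can be moved by $2k\ell$ in at least one direction without leaving $X$. Then, for $r\ne t,\bar t$,*

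$$
\pi(r)\,\big|G_r(x,s+\ell)-G_r(x,s)\big|\le\frac1k+7\kappa k\ell .
$$

*Proof.* Apply Lemma A.1 with $x'=c(s)+V$ and average over $V$. By Fubini's theorem, almost every $x$ satisfies

$$
M_x(s)=\tfrac12+\kappa s-\pi(\bar t)\,E\,F_{\bar t}\big(c(s)+V;S(x)+s\big)\quad\text{for almost every }s\in J. \tag{5}
$$

Call such points *good*. For good points, (5) gives (a) and (b) at almost all arguments. Right-continuity extends them to the whole interior of $J$.

Let $X_0$ consist of the good $x$ such that almost every point of $X$ on each coordinate line through $x$ is good. This set has full measure.

For (c), let $\Delta=G_r(x,s+\ell)-G_r(x,s)$. We have $\Delta\ge-\kappa\ell$, so only an upper bound is needed. Pick $i\in O$. Choose $\lambda_1>\dots>\lambda_k$, all in $[0,2k\ell]$ or all in $[-2k\ell,0]$, with gaps of at least $\ell$. Choose them so that each point $x^j$, obtained by adding $\lambda_j$ to $x_i$, is good.

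Put $s_j=s-\lambda_j$. Then $S(x^j)+s_j=S(x)+s$, and $H_r$ does not depend on $x_i$. The Lipschitz property therefore gives

$$
G_r(x^j,s_j+\ell)-G_r(x^j,s_j)\ge\Delta-4\kappa k\ell .
$$

The remaining terms of $M_{x^j}$ have a nondecreasing sum, so

$$
M_{x^j}(s_j+\ell)-M_{x^j}(s_j)\ge\pi(r)\Delta-4\kappa k\ell .
$$

By (a) and monotonicity, $M_{x^j}(s_j+\ell)\le M_{x^{j+1}}(s_{j+1})$. The $k$ increments on the left thus sum to at most

$$
M_{x^k}(s_k+\ell)-M_{x^1}(s_1)\le1+3\kappa k\ell .
$$

Dividing by $k$ proves (c). ∎

**Lemma A.3.** *Let Assumptions 1 and 2 hold with $p=1/2$. Suppose the following holds for infinitely many $n$: for each assignment, outside a null set of $Y$, the conditional law of $\hat\tau$ restricted to the feasible values depends on $Y$ only through $S$. Then $\hat\tau$ does not have the OLS limit.*

*Proof.* Work along those $n$, and fix $\eta\in(0,1)$. Let $g_i$ be the standardized first covariate, replaced by zero when its absolute value exceeds $R$. By Assumption 1 we can fix $R$ so that this replacement has root mean square at most $\eta/2$. The standard deviation of $g$ then lies in $[1/2,1]$. By (4), $\xi=\sqrt n(\bar g_A-\bar g_B)$ satisfies $P(1<\xi<2)\ge1/10$ for large $n$.

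Choose $v\in\{-1,1\}^n$ whose projection on the constant and the covariates has mean square at most $(K+1)/n$. Such a $v$ exists because this is the average over all sign vectors. Choose $c_0$ and $\lambda>0$ with $[c_0-\lambda(R+2),c_0+\lambda(R+2)]\subset I$. For $j\in\{0,1\}$ and $u\in[0,3]$, define a table $\theta_j(u)$ by

$$
b_i=c_0+\lambda(jg_i+\eta v_i)+o_i,\qquad a_i=b_i+\lambda u/\sqrt n .
$$

The offsets satisfy $|o_i|\le1/n$. By Fubini's theorem, we can choose them so that the observed outcomes avoid the exceptional null sets for both $j$, every assignment and almost every $u$. These tables satisfy

$$
1-o(1)\le\sigma_n/(\lambda\eta)\le3+o(1).
$$

Let $\psi_j(t,u)$ be the probability under $\theta_j(u)$, given $T=t$, that $|\sqrt n\,\hat\tau/\lambda-u|>1/2$. For large $n$, all values within $\lambda/(2\sqrt n)$ of the ATE are feasible.

Suppose $1<\xi(t)<2$ and $u\in[0,1]$. At $t$, the tables $\theta_1(u)$ and $\theta_0(u+\xi(t))$ give the same $S$, but their ATEs differ by more than $\lambda/\sqrt n$. Hence $\psi_1(t,u)+\psi_0(t,u+\xi(t))\ge1$ for almost every such $u$. Averaging gives

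$$
\int_0^1E\psi_1(T,u)\,du+\int_0^3E\psi_0(T,u)\,du\ge\frac1{10}.
$$

The OLS limit would bound the limit superior of the left side by $8\Phi(-1/(6\eta))$. This is a contradiction for small $\eta$. ∎

### A.2 Theorem 3.1

*Proof.* Take slice families for a sequence of intervals $J$ that exhausts the range of $S'$. Let $x$ belong to all the corresponding sets $X_0$. In Lemma A.2(c), let $\ell\to0$ and then $k\to\infty$, using increments on either side of a given point. This shows that every $G_r(x,\cdot)$ is continuous in the interior of $J$.

Put $\alpha(x)=n\hat\tau-S(x)$, evaluated at assignment $t$. Since $\hat\tau$ is nonrandomized,

$$
F_t(x;S(x)+s)=\mathbf 1\{\alpha(x)\le s\}.
$$

Thus $M_x$ has a discontinuity in the interior of $J$ exactly when $\alpha(x)$ lies there. That discontinuity is unique, is located at $\alpha(x)$, and has size $\pi(t)$.

By (1), the estimate is feasible exactly when $\alpha(x)$ lies in the interior of some $J$. Part 1 now follows from Lemma A.2(a). Lemma A.2(b) bounds every jump by $\pi(\bar t)$, which proves part 2.

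Suppose $\hat\tau$ is always feasible. Part 2, applied to $t$ and then to $\bar t$, gives $\pi(t)=\pi(\bar t)$. Part 1 gives (2). By (5), for almost every $S$ the function

$$
s\mapsto\mathbf 1\{\alpha_t(S)\le s\}+\mathbf 1\{\alpha_{\bar t}(s)\le S\}
$$

agrees almost everywhere with a continuous function in the interior of each $J$. It is integer valued, so it is almost everywhere constant. It is at most one to the left of $\alpha_t(S)$ and at least one to the right. The constant is therefore one, which gives (3).

Let $\nu$ be a finite measure with positive density on the range of $S'$. For almost every $S$ we have shown that

$$
\nu\{s:s<\alpha_t(S)\}=\nu\{s:\alpha_{\bar t}(s)\le S\}.
$$

The right side is nondecreasing in $S$, so $\alpha_t$ has a nondecreasing version.

For the converse, the two factors in (3) are $n$ times the errors at $t$ and $\bar t$. In each pair of equally likely mirror assignments, one error is nonnegative and the other is nonpositive. ∎

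### A.3 Theorem 3.2

*Proof.* After changing signs if necessary, assume $I$ is unbounded above. Fix $t$ with $\pi(t)>0$. Let $w_i=-1/n_A$ if $t_i=1$ and $w_i=1/n_B$ otherwise, so that $\sum_iw_i=0$. Fix $V_0$ with a smooth, compactly supported density on the zero-sum hyperplane. For all large integers $R$,

$$
J=[-R,R],\qquad c(s)=\frac sn\mathbf 1+R^2w,\qquad V=RV_0
$$

is a slice family with $\kappa=O(1/R)$.

Let $x$ belong to all the corresponding sets $X_0$. Each coordinate of $x$ can be moved arbitrarily far in one direction. Fix $s$ and $\ell$, and apply Lemma A.2(c), letting $R\to\infty$ and then $k\to\infty$. We obtain

$$
M_x(s+\ell)-M_x(s)\longrightarrow\pi(t)\big\{F_t(x;S+s+\ell)-F_t(x;S+s)\big\}.
$$

By Lemma A.2(a), the limit depends on $x$ only through $S$. These increments determine the conditional law of $\hat\tau$.

By Lemma A.2(b), the limit is at most $\pi(\bar t)$. Letting $(s,s+\ell]$ increase to $\mathbb R$ gives $\pi(t)\le\pi(\bar t)$. Exchanging $t$ and $\bar t$ gives equality. ∎

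### A.4 Corollary 3.1

*Proof.* With unequal arms, mirror assignments have probability zero, and Theorem 3.2 excludes a median-unbiased estimator. With equal arms, the difference in means is one.

For uniqueness, use (2). Adding $c$ to the treated outcomes adds $nc/2$ to $S$ and $nc$ to $n\hat\tau$. So $\alpha_t(S)-S$ is almost everywhere invariant under each translation, and is therefore almost everywhere constant. Scale equivariance forces the constant to be zero. ∎

### A.5 Theorem 3.3

*Proof.* Let $\beta_n$ denote the supremum in the theorem. Translate and rescale the outcomes so that $C=[-1/2,5/2]$. The variance condition in $\mathcal T_n(C)$ becomes $\sigma_n\ge1$.

**Step 1: an exact identity.** Give each subject a type $c=(c_1,c_2)\in\{0,1,2\}^2$. Its potential outcomes are its type plus a fixed, subject-specific offset with entries of size at most $1/n$. By Lemma A.1, we can choose the offsets so that $P(\hat\tau=\tau)=0$ for all $9^n$ resulting tables.

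For a vector $m$ of type counts with total $|m|=n$, and for $y\in\mathbb Z$, let $\Gamma(m,y)$ be the average of

$$
P\{n(\hat\tau-\tau)\le y\}-\tfrac12
$$

over all arrangements of types with counts $m$. Write $[c]$ for the unit vector in $\mathbb R^9$ belonging to type $c$.

Let $|m|=n-1$. A uniform arrangement with counts $m+[c]$ is obtained by giving type $c$ to a uniformly chosen subject and arranging the others uniformly. Fix that subject and the other types. Only one of its outcomes is ever observed. So $P(\hat\tau\le u)$ is, for each $u$, a function of $c_1$ plus a function of $c_2$. Also, $n\tau$ equals $c_1-c_2$ plus a constant. It follows that

$$
\begin{aligned}
\Gamma(m+[10],y-1)+\Gamma(m+[01],y+1)&=\Gamma(m+[00],y)+\Gamma(m+[11],y),\\
\Gamma(m+[21],y-1)+\Gamma(m+[12],y+1)&=\Gamma(m+[11],y)+\Gamma(m+[22],y).
\end{aligned}\tag{6}
$$

**Step 2: summation by parts.** Put $\omega_c=qc_1+pc_2$. For $w\in\mathbb R^9$, define

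$$
\sigma^2(w)=\frac1{pq}\Big\{\sum_cw_c\omega_c^2-\Big(\sum_cw_c\omega_c\Big)^2\Big\}.
$$

A *test function* is a smooth $f$ with compact support in the open set where $\sigma^2(w)>1$ and all $w_c>0$. Set

$$
\langle f,y\rangle=n^{-8}\sum_{|m|=n}f(m/n)\,\Gamma(m,y).
$$

Integrals below are over the simplex, against the limit of $n^{-8}$ times counting measure on the points $m/n$. Taylor's theorem gives, uniformly in $y$,

$$
n^{-8}\sum_{|m|=n-1}f(m/n)\,\Gamma(m+[c],y)=\langle f,y\rangle-\frac1n\langle\partial_cf,y\rangle+O(n^{-2}).
$$

The first identity in (6) therefore implies, uniformly in $y$,

$$
\langle f,y+1\rangle-2\langle f,y\rangle+\langle f,y-1\rangle=O(n^{-1}). \tag{7}
$$

Subtracting the two identities at $y=0$ cancels the leading terms and gives

$$
\langle(\partial_{10}-\partial_{21})f,-1\rangle+\langle(\partial_{01}-\partial_{12})f,1\rangle-\langle(\partial_{00}-\partial_{22})f,0\rangle=O(n^{-1}). \tag{8}
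$$

**Step 3: use of the OLS limit.** Under a uniform arrangement, the projection of the subjects' values $\omega_c$ on the covariates has expected mean square $O(K/n)$. By Markov's inequality, for each fixed $\eta>0$, only a fraction $O(1/n)$ of arrangements have $|\sigma_n-\sigma(m/n)|>\eta$.

The normal approximation is uniform over $\mathcal T_n(C)$, since it holds along every sequence of such tables. Hence, uniformly in $y$ and in $m/n$ in the support of a test function,

$$
\Gamma(m,y)=\Phi\Big(\frac{y}{\sqrt n\,\sigma(m/n)}\Big)-\frac12+o(1),\qquad|\Gamma(m,0)|\le\beta_n+O(n^{-1}). \tag{9}
$$

Take $k=\lfloor\eta\sqrt n\rfloor$. By (7),

$$
\langle f,k\rangle-\langle f,0\rangle=k\{\langle f,1\rangle-\langle f,0\rangle\}+O(k^2/n).
$$

Apply (9) to the left side, and let $n\to\infty$ and then $\eta\to0$. This yields

$$
\sqrt n\,\{\langle f,1\rangle-\langle f,0\rangle\}\longrightarrow\phi(0)\int f/\sigma . \tag{10}
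$$

By (7), $\sqrt n\,\{\langle f,0\rangle-\langle f,-1\rangle\}$ has the same limit.

Define two directions tangent to the simplex:

$$
\gamma=[10]+[01]+[22]-[21]-[12]-[00],\qquad v=[10]-[21]-[01]+[12].
$$

We have $\sum_cv_c\omega_c=0$ and $\sum_cv_c\omega_c^2=2(p-q)$, so $\partial_v\sigma^2=2(p-q)/(pq)$. Derivatives of test functions are test functions. Substituting (10) in (8) and integrating by parts gives

$$
\sqrt n\,\langle\partial_\gamma f,0\rangle\longrightarrow\phi(0)\int\frac{\partial_vf}{\sigma}=\frac{\phi(0)(p-q)}{pq}\int\frac f{\sigma^3}.
$$

By the second part of (9), every nonnegative test function satisfies

$$
\Big(\liminf_n\sqrt n\,\beta_n\Big)\int|\partial_\gamma f|\ \ge\ \frac{\phi(0)|p-q|}{pq}\int\frac f{\sigma^3}. \tag{11}
$$

**Step 4: choice of test function.** Consider the segment

$$
\tfrac13\big([21]+[12]+[00]\big)+\lambda\gamma,\qquad0\le\lambda\le\tfrac13 .
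$$

At both endpoints, $\omega_c$ has mean $1$ and variance $(1+p^2+q^2)/3$. So $\sigma^2$ is constant on the segment, with value

$$
\sigma_*^2=\frac{2(1-pq)}{3pq}\in\Big[2,\frac2{3pq}\Big].
$$

Move the segment slightly toward the center of the simplex, and let $f$ be a smoothed indicator of a thin cylinder around it. The ratio $\int f\sigma^{-3}\big/\int|\partial_\gamma f|$ can then be made arbitrarily close to $1/(6\sigma_*^3)$. By (11),

$$
\liminf_n\sqrt n\,\beta_n\ge\frac{\phi(0)|p-q|}{6pq\,\sigma_*^3}\ge\frac{\sqrt3}{8\sqrt\pi}\,|p-q|\sqrt{pq}\ge\frac{|p-q|\sqrt{pq}}9 .\qquad∎
$$

### A.6 Theorem 4.1

*Proof.* The unordered pairs form a uniform perfect matching. Given this matching, the treated members of the pairs are chosen independently and fairly.

Write pair $j$ as $\{i,l\}$ with $i<l$. Let $\epsilon_j=1$ if $i$ is treated and $\epsilon_j=-1$ otherwise. Put

$$
\delta_j=\frac{(a_i-b_i)+(a_l-b_l)}2,\qquad\mu_j=\frac{(a_i+b_i)-(a_l+b_l)}2,\qquad g_j=z_i-z_l .
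$$

Then $x_j=\delta_j+\epsilon_j\mu_j$, $d_j=\epsilon_jg_j$ and $\tau=N^{-1}\sum_j\delta_j$. Hence

$$
N(\hat\tau_{Sym}-\tau)=\sum_{j\in\mathcal F}(Z_j-\delta_j)+\sum_{j\notin\mathcal F}\epsilon_j\big(\mu_j-g_j^\top\widetilde Q\big). \tag{12}
$$

**Symmetry.** Condition on the matching and on $\mathcal F$. Since $|x_j|\le L$, the interval between $0$ and $x_j$ lies in $[x_j-L,x_j+L]$. Given $\epsilon_j$, the density of $(Z_j,W_j)$ at $(y,w)\in\mathbb R\times\{-1,1\}$ is therefore

$$
\frac1{4L}\Big[\mathbf 1\{|y-x_j|\le L\}+w\big(\mathbf 1\{y>0\}-\mathbf 1\{y>x_j\}\big)\Big].
$$

Let $W_j^*=\epsilon_jW_j$. On averaging over $\epsilon_j$, the terms $\mathbf 1\{y>0\}$ cancel. The density of $(Z_j-\delta_j,W_j^*)$ is

$$
\frac1{8L}\Big[\mathbf 1\{|y-\mu_j|\le L\}+\mathbf 1\{|y+\mu_j|\le L\}+w\operatorname{sign}(\mu_j)\mathbf 1\{|y|<|\mu_j|\}\Big]. \tag{13}
$$

This is even in $y$ for each $w$. The slope $\widetilde Q$ is a function of the matching, $\mathcal F$ and the $W_j^*$. Given these, the summands in (12) are independent and symmetric, so their sum is symmetric. It is bounded, so its mean is zero.

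**Variance.** Let $G=\sum_jg_jg_j^\top$, $Q_*=G^+\sum_jg_j\mu_j$ and $\|v\|_G^2=v^\top Gv$. By (13), $W_j^*$ has mean $\mu_j/(2L)$. Given the matching, the variables $(2L/\rho)\mathbf 1\{j\in\mathcal F\}W_j^*$ are thus independent, with means $\mu_j$ and variances at most $4L^2/\rho$. Consequently,

$$
E\|\widetilde Q-Q_*\|_G^2\le\frac{4L^2}\rho\,E\sum_jg_j^\top G^+g_j\le\frac{4L^2K}\rho . \tag{14}
$$

By least squares orthogonality,

$$
\sum_j(\mu_j-g_j^\top\widetilde Q)^2\le\sum_j(\mu_j-g_j^\top Q)^2+\|\widetilde Q-Q_*\|_G^2 .
$$

Here $\mu_j-g_j^\top Q=e_i-e_l$, so the first sum on the right has expectation

$$
\frac{2N}{n-1}\sum_ie_i^2=\frac{N^2\sigma_n^2}{n-1}.
$$

A summand of (12) with $j\in\mathcal F$ has second moment $\mu_j^2+L^2/3\le4L^2/3$. All cross terms in (12) have mean zero. Therefore

$$
n\operatorname{Var}(\hat\tau_{Sym})\le\frac n{n-1}\sigma_n^2+L^2\Big(\frac{8\rho}3+\frac{16K}{n\rho}\Big).
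$$

Substituting $\rho=\sqrt{6K/n}$ gives the stated bound.

**Limiting distribution.** Under Assumption 1, $Q$ is bounded and the $e_i$ have bounded fourth moments. By (12),

$$
N\{\hat\tau_{Sym}-\tau-(\bar e_A-\bar e_B)\}=\sum_{j\in\mathcal F}\big(U_j+\epsilon_jg_j^\top Q\big)-\sum_{j\notin\mathcal F}\epsilon_jg_j^\top(\widetilde Q-Q). \tag{15}
$$

The first sum has second moment $O(\rho n)=o(n)$. Given the matching, $\mathcal F$ and $\widetilde Q$, the second has second moment at most $\|\widetilde Q-Q\|_G^2$. By (14), it remains to show that $\|Q_*-Q\|_G^2=o_p(n)$.

Let $\psi$ be a function of unordered pairs with average zero and mean square $\overline{\psi^2}$. Each pair meets $2n-3$ pairs, counting itself. So the covariance of $\psi$ at two distinct pairs of a uniform matching is at most $(2n-3)\overline{\psi^2}\big/\binom{n-2}2$ in absolute value. The sum of $\psi$ over the matching thus has variance $O(n\overline{\psi^2})$.

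Apply this, after centering, to the entries of $G$ and of $\zeta=\sum_jg_j(\mu_j-g_j^\top Q)$. Their means are $n^2D/(n-1)$ and $0$. Hence $G/n-D\to0$ in probability and $\zeta=O_p(\sqrt n)$. It follows that

$$
\|Q_*-Q\|_G^2=\zeta^\top G^+\zeta=O_p(1).
$$

Thus (15) is $o_p(\sqrt n)$. Finally, $\bar e_A-\bar e_B$ has variance $\sigma_n^2/(n-1)$ and is asymptotically normal by (4). ∎

### A.7 Corollary 4.1

*Proof.* Theorem 4.1 gives existence when $p=1/2$ and $I$ is bounded. Theorem 3.3 excludes $p\ne1/2$. When $p=1/2$, Theorem 3.2 and Lemma A.3 exclude unbounded $I$. Theorem 3.1(1) and Lemma A.3 exclude estimators that are nonrandomized for infinitely many $n$. ∎

### A.8 Theorem 4.2

*Proof.* For each of the $M=\binom nN$ assignments $t$, draw an independent copy of the auxiliary variables of $\hat\tau_{Sym}$. Freezing these draws defines a nonrandomized estimator. Let $\chi_t(\theta,y)$ indicate that its value at $t$ is at most $y$. Its distribution function is $M^{-1}\sum_t\chi_t(\theta,y)$, whose expectation over the draws is $P_\theta(\hat\tau_{Sym}\le y)$.

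Fix the draws. The point $Z_j$ lies strictly between $0$ and $x_j$ exactly when $U_j(x_j+U_j)<0$, and then $W_j=-\operatorname{sign}(U_j)$. So $W_j$ is determined by the sign of $x_j+U_j$. Given the $W_j$, the estimator is affine in $\theta$.

The vector $(\chi_t)_t$ is therefore determined by the signs of at most $M(N+2^N)\le4^n$ affine functions of $(\theta,y)\in\mathbb R^{2n+1}$. Counting the faces of the corresponding hyperplane arrangement shows that this vector takes at most $\mathcal N=(2\cdot4^n+1)^{2n+1}$ values.

Symmetrization and the sub-Gaussian maximal inequality, with outer expectation if needed, give

$$
E\sup_{\theta,y}\Big|\frac1M\sum_t\chi_t(\theta,y)-P_\theta(\hat\tau_{Sym}\le y)\Big|\le2\sqrt{\frac{2\log(2\mathcal N)}M}=O\big(n^{5/4}2^{-n/2}\big).
$$

Fix draws for which the supremum is at most twice this bound. The same bound holds for left limits in $y$. Both claims now follow from Theorem 4.1. ∎

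### A.9 Theorem 4.3

*Proof.* Take $k\asymp n^{1/3}$ with $pk$ an integer. Form a hold-out set $\mathcal H$ by sampling $pk$ treated subjects and $qk$ controls. Then $\mathcal H$ is a simple random sample. Given $\mathcal H$, the assignments inside and outside it are independent complete randomizations. Put

$$
\check Q=D^{-1}\big(q\,\overline{az}_{A\cap\mathcal H}+p\,\overline{bz}_{B\cap\mathcal H}\big).
$$

Let $\hat\tau$ be $k/n$ times the difference in means of $Y$ on $\mathcal H$, plus $1-k/n$ times the difference in means of $Y-z^\top\check Q$ outside $\mathcal H$. Write $\sqrt n(\hat\tau-\tau)=R_0+R_1$ for the corresponding errors.

The following bounds are uniform over tables with entries in a fixed compact set and $\sigma_n$ bounded below. The moment formulas for simple random sampling give

$$
E(R_0\mid\mathcal H)=0,\qquad ER_0^2=O(k/n),\qquad E|\check Q-Q|^2=O(1/k).
$$

Also, $|R_0|=O(k/\sqrt n)$ deterministically.

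By the fourth moment bounds, removing any $k$ subjects changes the covariance matrix of $(e_i,z_i)$ by $O(\sqrt{k/n})$. This matrix therefore stays uniformly positive definite.

Given $\mathcal H$ and its assignments, $R_1$ is a multiple of the difference in means of $e_i-z_i^\top(\check Q-Q)$ outside $\mathcal H$. Denote its conditional standard deviation by $s_{\mathcal H}(\check Q)$. The function $s_{\mathcal H}$ is uniformly Lipschitz and bounded away from zero, and $s_{\mathcal H}(Q)=\sigma_n+o(1)$. The bound (4) for $R_1$ is $O(n^{-1/2})$, uniformly in $\check Q$. Since $R_0\to0$ and $\check Q-Q\to0$ in probability, $\hat\tau$ has the OLS limit.

By the same conditional approximation, both $P(\hat\tau\le\tau)$ and $P(\hat\tau<\tau)$ equal

$$
E\,\Phi\Big(-\frac{R_0}{s_{\mathcal H}(\check Q)}\Big)+O(n^{-1/2})=\frac12-\phi(0)\,E\frac{R_0}{s_{\mathcal H}(\check Q)}+O(n^{-1/2}),
$$

where we used $|R_0|^3=O(n^{-1/2})$. Since $E\{R_0/s_{\mathcal H}(Q)\}=0$, the Cauchy–Schwarz inequality bounds the remaining expectation by a constant times

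$$
\big(ER_0^2\cdot E|\check Q-Q|^2\big)^{1/2}=O(n^{-1/2}).\qquad∎
$$
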